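# Detection and Estimation of Change Points in Random Design Regression with Arbitrarily Dependent Errors

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider a Hölder regression function with finitely many jumps of fixed size, observed at i.i.d. design points with a continuous positive density. The errors are independent of the design, but may depend on each other in any way. A Haar-type test keeps its level in finite samples once its tolerance exceeds the local oscillation of the smooth part. If the upper quartile of the absolute errors is bounded in probability, the number of jumps is estimated consistently and each location is estimated at the optimal rate $1/n$. Under the same condition we obtain confidence intervals of length $O_P(1/n)$ with asymptotically exact coverage. If the block frequencies of the errors converge, we find the exact local asymptotic minimax constant over all errors with the same limit, and our estimator attains it. In particular, one estimator is efficient for every stationary ergodic error process. No moment, density or mixing condition is imposed on the errors.

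**Keywords** random design; change point; dependent errors; confidence interval; adaptive estimation; local asymptotic minimax risk.

**MR Subject Classification** 62G08; 62G10; 62G20

## 1. Introduction

A jump in a regression curve is often the feature of main interest, and ignoring it spoils a smooth fit. One therefore wants to decide whether jumps are present, to count them, and to locate them with a reliable statement of accuracy.

For equally spaced data, Wang [1] detected jumps from large wavelet coefficients, and Raimondo [2] obtained the minimax location rates, which equal $1/n$ for a jump; see also Gijbels, Hall and Kneip [3]. Zhao, Tian and Xia [4] treated a uniform random design. They assumed i.i.d. symmetric errors with an exponential moment and a known bound on the number of jumps. They gave an asymptotic test and stated the location rate $(\log n)^\delta/n$, $1<\delta<2$. They left dependent errors as an open problem.

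Particular forms of dependence have been studied. Chen, Choi and Zhou [5] gave wavelet tests under strong mixing; Wishart and Kulik [6] located kinks under long memory linear processes; Wu and Zhou [7] treated non-stationary, weakly dependent errors in a fixed design.

The most precise results on location concern regression functions that are parametric between the jumps. For i.i.d. data, Yu [8] showed that Bayes estimators are efficient; Yu [9] attained the same bound with an unknown error density; Seijo and Sen [10] obtained confidence intervals by a smoothed bootstrap; Grønneberg, Hermansen and Hjort [11] studied step functions with several jumps. Chigansky and Kutoyants [12] found the limit law of the Bayes estimator in a threshold autoregression driven by correlated Gaussian noise.

All these results rest on a probabilistic model for the errors. We show that no such model is needed when the design is i.i.d. and independent of the errors. For a Hölder curve with jumps of fixed size we prove the following.

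- The level of our test is controlled in finite samples for every joint law of the errors, provided its tolerance covers the local oscillation of the curve (Theorem 1).
- If three quarters of the errors stay in a bounded interval, the jumps are counted consistently and located at rate $1/n$, and our intervals have asymptotically exact coverage. This holds uniformly over all such error vectors (Theorems 2 and 3).
- Over all errors, stationary or not, with given limiting block frequencies, the estimator attains the exact local minimax constant for truncated squared error. For every stationary ergodic error process it does as well as the best estimator that knows the error law and the rest of the curve (Theorem 4).

This settles the question in [4]. To our knowledge, neither exact coverage nor adaptive efficiency was known in this generality. The closest result is [9], which requires independent observations and an error density. On the other hand, [5], [6], [8] and [9] let the error law vary with the covariate, which we do not.

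Several ideas are borrowed. That a random design can neutralize dependence is known in curve estimation [13, 14], and so is the gain from exploiting autocorrelation [15]. Posterior means and square-root bounds on likelihood ratios come from Ibragimov and Has'minskii [16]. An estimated error law is inserted into a posterior in [9]. Counting two-sided contexts, and judging the result on individual sequences, follows the universal denoiser of Weissman et al. [17].

Section 2 sets out the model. Sections 3 and 4 treat detection and estimation. Section 5 examines the minimax constant in examples, and Section 6 concludes.

## 2. Model and assumptions

We observe $(X_i,Y_i)$, $i=1,\dots,n$, where

$$Y_i=f(X_i)+\varepsilon_i,\qquad f(x)=f_0(x)+\sum_{l=1}^q\delta_l\,1\{x\ge\theta_l\},\tag{1}$$

with $0<\theta_1<\dots<\theta_q<1$ and $\delta_l\ne0$. The hypotheses are $H_0:q=0$ and $H_1:q\ge1$. No bound on $q$ is known.

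The index $i$ is the order of collection and is read modulo $n$. The vector $\varepsilon=(\varepsilon_1,\dots,\varepsilon_n)$ may have a different law for each $n$, and may be non-random. Let $\mathcal E_n(M)$ be the set of vectors in $\mathbb R^n$ with at least $3n/4$ coordinates in $[-M,M]$. We use the following assumptions.

**(A)** The $X_i$ are i.i.d., independent of $\varepsilon$, and have a continuous density $p$ on $[0,1]$ with $p_0=\min p>0$.

**(B)** $|f_0(x)-f_0(y)|\le L|x-y|^\alpha$ for some $L<\infty$ and $0<\alpha\le1$.

**(C)** $\lim_{M\to\infty}\liminf_{n\to\infty}\Pr\{\varepsilon\in\mathcal E_n(M)\}=1$.

**(D)** There is a shift-invariant law $P$ on $\mathbb R^{\mathbb Z}$ such that, for every $k$ and every bounded continuous $g$ on $\mathbb R^{2k+1}$,

$$\frac1n\sum_{i=1}^n g(\varepsilon_{i-k},\dots,\varepsilon_{i+k})\longrightarrow\int g(z_{-k},\dots,z_k)\,P(dz)\quad\text{in probability}.\tag{2}$$

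Assumptions (A) and (B) are in force throughout. In limits, $p,f_0,q$ and the $\delta_l$ are fixed. The $\theta_l$ may depend on $n$, provided they converge to distinct points of $(0,1)$.

By Markov's inequality, (C) holds whenever the marginal laws of the errors form a tight family. Assumption (D) implies (C) and is needed only for the minimax constant. It holds for stationary ergodic errors, but it requires neither stationarity of the errors nor ergodicity of $P$. By Prokhorov's theorem, any non-random errors with tight empirical distributions satisfy it along a subsequence.

## 3. Detection of change points

Put $\chi(x)=x/(1+|x|)$. Let $\mu$ be the root of $\sum_i\chi(\varepsilon_i-\mu)=0$, and write

$$e_i=\varepsilon_i-\mu,\qquad f^*=f+\mu,\qquad d(t)=\frac1n\sum_{i=1}^n\chi(e_i+t).$$

Then $Y_i=f^*(X_i)+e_i$, and $f^*$ has the same jumps as $f$. The function $d$ is increasing and $d(0)=0$.

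If $\varepsilon\in\mathcal E_n(M)$, then $|\mu|\le M+1$, because $\frac34\chi(1)>\frac14$. Thus three quarters of the $e_i$ satisfy $|e_i|\le2M+1$. Since $\chi'(x)=(1+|x|)^{-2}$, it follows that

$$|d(t)|\ge\kappa\min(1,|t|),\qquad \kappa=\tfrac34(2M+3)^{-2}.\tag{3}$$

Fix $0<\beta<1$ and a resolution level $j\ge2$. Let $K=2^j$ and $I_k=[k/K,(k+1)/K)$ for $0\le k<K$. Let $N_k$ be the number of design points in $I_k$. Define

$$\Psi_k(a)=\sum_{X_i\in I_k}\chi(Y_i-a),\qquad J_k=\Big\{a:|\Psi_k(a)|\le\sqrt{2N_k\log(2K/\beta)}\Big\}.$$

Up to normalization, $\Psi_k(a)$ is an empirical Haar scaling coefficient of the transformed data. Let $\hat f_k$ be its root, with $\hat f_k=0$ if $N_k=0$. The set $J_k$ is an interval containing $\hat f_k$.

Given $\varepsilon$ and $N_k$, the set $\{i:X_i\in I_k\}$ is a simple random sample from $\{1,\dots,n\}$. Hoeffding's inequality for sampling without replacement [18, Theorems 2 and 4] therefore gives, for all real $t$ and $x>0$,

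$$\Pr\Big\{\Big|\sum_{X_i\in I_k}\chi(e_i+t)-N_kd(t)\Big|>\sqrt{2N_kx}\ \Big|\ \varepsilon\Big\}\le2e^{-x}.\tag{4}$$

**Lemma 1** *For every non-random $\varepsilon$, with probability at least $1-\beta$, each $J_k$ meets $[\inf_{I_k}f^*,\sup_{I_k}f^*]$.*

**Proof** We have $\Psi_k(\inf_{I_k}f^*)\ge\sum_{X_i\in I_k}\chi(e_i)\ge\Psi_k(\sup_{I_k}f^*)$. By continuity, $\Psi_k$ equals the middle sum at some point of the stated interval. Apply (4) with $t=0$ and $x=\log(2K/\beta)$, and sum over $k$. □

**Lemma 2** *Let $\varepsilon\in\mathcal E_n(M)$ be non-random, $v=\sqrt{K\log n/n}$ and $C=9/(\kappa\sqrt{p_0})$. Suppose that $\beta\ge1/n$ and $Cv\le1$. With probability at least $1-5/n$,*

$$J_k\subset\big[\inf\nolimits_{I_k}f^*-Cv,\ \sup\nolimits_{I_k}f^*+Cv\big]\quad\text{for all }k.\tag{5}$$

**Proof** The assumptions give $K\le n$ and $v^2\le p_0/16$. By Chernoff's bound,

$$\Pr\{N_k<np_0/(2K)\}\le e^{-np_0/(8K)}\le n^{-2}.$$

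Apply (4) with $t=\pm Cv$ and $x=2\log n$. The exceptional events have total probability at most $5K/n^2\le 5/n$. Outside them, (3) shows that for $a\ge\sup_{I_k}f^*+Cv$,

$$\Psi_k(a)\le\sum_{X_i\in I_k}\chi(e_i-Cv)\le-\kappa CvN_k+2\sqrt{N_k\log n}\le-4\sqrt{N_k\log n}.$$

The threshold defining $J_k$ is at most $\sqrt{6N_k\log n}$, so $a\notin J_k$. The other side is symmetric. □

### 3.1 Critical region

For a tolerance $\omega\ge0$ put

$$T_k=\operatorname{dist}(J_{k-1},J_{k+1}),\qquad\mathcal K=\{1\le k\le K-2:T_k>\omega\}.$$

We reject $H_0$ when $\mathcal K\ne\emptyset$. The default choice of the parameters is

$$n^{2/3}\le K<2n^{2/3},\qquad\omega=1/\log n,\qquad\beta\text{ fixed}.\tag{6}$$

**Theorem 1** *Assume (A), (B) and $H_0$. If $\omega\ge L(3/K)^\alpha$, then $\Pr\{\mathcal K\ne\emptyset\}\le\beta$ for every $n$ and every joint law of the errors. Under (6), this holds for all $n\ge n_0(L,\alpha)$.*

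**Proof** Condition on $\varepsilon$. On the event of Lemma 1, $T_k$ is at most the oscillation of $f$ on $I_{k-1}\cup I_k\cup I_{k+1}$. This oscillation is at most $L(3/K)^\alpha$. □

### 3.2 Consistency of detection

Let $\hat q$ be the number of maximal runs of consecutive integers in $\mathcal K$, and let $\hat k_l$ be the first element of the $l$-th run.

**Theorem 2** *Assume (A)–(C) and (6). With probability tending to one, $\hat q=q$ and $\theta_l\in I_{\hat k_l}\cup I_{\hat k_l+1}$ for every $l$. In particular, the power of the test tends to one under $H_1$. For each $M$, the convergence is uniform over non-random $\varepsilon\in\mathcal E_n(M)$.*

**Proof** Let $\varepsilon\in\mathcal E_n(M)$, suppose that (5) holds, and put $\Delta=L(3/K)^\alpha+2Cv$. If $I_{k-1}\cup I_k\cup I_{k+1}$ contains no change point, then $T_k\le\Delta$. If its only change point is $\theta_l$ and $\theta_l\in I_k$, then

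$$T_k\ge|\delta_l|-\Delta.\tag{7}$$

Under (6), $\Delta=o(\omega)$ and $\omega\to0$. Define $k_l$ by $\theta_l\in I_{k_l}$. For large $n$, the set $\mathcal K$ contains every $k_l$ and is contained in $\bigcup_l\{k_l-1,k_l,k_l+1\}$. Since $k_{l+1}-k_l\to\infty$, there are exactly $q$ runs, and $\hat k_l\in\{k_l-1,k_l\}$. Lemma 2 gives the uniform assertion. For random errors, condition on $\varepsilon$ and use (C). □

**Remark 1** Take instead $K\asymp(n/\log n)^{1/(2\alpha+1)}$ and $\omega=L(3/K)^\alpha$. By (7), the test then detects an isolated interior jump whose size is a large multiple of $(\log n/n)^{\alpha/(2\alpha+1)}$, uniformly over $\mathcal E_n(M)$.

**Remark 2** We group the design points themselves. In [4] the order statistic $X_{(i)}$ is replaced by $i/n$. For central ranks this causes an error of order $n^{-1/2}$, which is too large for our purpose.

## 4. Estimation of change points

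From now on $q\ge1$ and (6) holds. We fix $l$ and write $\theta=\theta_l$, $\delta=\delta_l$ and $\lambda_n=np(\theta)$.

### 4.1 The estimator

For an observation near $\theta$ we must decide whether $\delta$ has been added to it. Its neighbours in time almost always have design points far from every jump, so their errors can be recovered. We compare the resulting pattern with all the other patterns in the sample.

Define a pilot interval, a left level and a jump size by

$$U=I_{\hat k_l-1}\cup\dots\cup I_{\hat k_l+2},\qquad\hat f_-=\hat f_{\hat k_l-1},\qquad\hat\delta=\hat f_{\hat k_l+2}-\hat f_-.$$

If these are undefined, which has probability tending to zero, the output is arbitrary. The residuals are $\hat e_i=Y_i-\hat f_k$ for $X_i\in I_k$. Put

$$b=\lceil\sqrt{\log n}\,\rceil,\qquad D=(2b+1)^{2b+1}=n^{o(1)},\qquad\eta=D^{-2}.$$

Draw one variable $V$, uniform on $[0,1)$ and independent of everything else. To a window $w=(w_{-b},\dots,w_b)$ assign the cell

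$$c(w)=\big(\lfloor b\chi(w_t)+V\rfloor\big)_{|t|\le b}\in\{-b,\dots,b\}^{2b+1}.$$

There are $D$ cells. Let $\hat W_i=(\hat e_{i-b},\dots,\hat e_{i+b})$, and let $\iota$ be the unit vector of the central coordinate. Let $\hat P$ and $\hat Q$ be the empirical distributions of $c(\hat W_i)$ and of $c(\hat W_i+\hat\delta\iota)$, $1\le i\le n$. Set

$$\hat r(c)=\frac{\hat Q(c)+\eta}{\hat P(c)+\hat Q(c)+2\eta}.\tag{8}$$

For $X_i\in U$, let $\tilde W_i$ be $\hat W_i$ with its central coordinate replaced by $Y_i-\hat f_-$, and put $\hat r_i=\hat r(c(\tilde W_i))$. Define a probability density on $U$ by

$$\hat\pi(t)\ \propto\prod_{X_i\in U,\ X_i<t}(1-\hat r_i)\prod_{X_i\in U,\ X_i\ge t}\hat r_i.\tag{9}$$

The estimator $\hat\theta_l$ is the mean of $\hat\pi$. The confidence interval $\hat C_l$ runs from the $\beta/2$ quantile of $\hat\pi$ to its $1-\beta/2$ quantile. Nothing in the construction uses $p,L,\alpha,q$ or the error law.

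For the analysis we need the same objects built from the true errors. Let

$$W_i=(e_{i-b},\dots,e_{i+b}),\qquad c_i^-=c(W_i),\qquad c_i^+=c(W_i+\delta\iota).$$

Let $P_n$ and $Q_n$ be the empirical distributions of the $c_i^-$ and the $c_i^+$, and define $r_n$ from them as in (8). These objects depend on $(\varepsilon,V)$, but not on the design or on $\theta$.

Put $\gamma=\alpha/7$. Call $i$ *fragile* if $b\chi(e_i+\delta)+V$, or one of the numbers $b\chi(e_{i+t})+V$ with $|t|\le b$, lies within $bn^{-\gamma}$ of an integer. Call $(\varepsilon,V)$ *$M$-regular* if $\varepsilon\in\mathcal E_n(M)$ and at most $n^{1-\gamma/2}$ indices are fragile. Given $\varepsilon$, each index is fragile with probability at most $2b(2b+2)n^{-\gamma}$. Markov's inequality gives

$$\inf_{\varepsilon\in\mathcal E_n(M)}\Pr\{(\varepsilon,V)\text{ is }M\text{-regular}\}\longrightarrow1.\tag{10}$$

**Lemma 3** *For each $n$ let $(\varepsilon,V)$ be a non-random $M$-regular pair. There are events $G_n$ with $\Pr(G_n)\to1$ on which:*

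1) *$[\theta-1/K,\theta+1/K]\subset U\subset[\theta-3/K,\theta+3/K]$;*
2) *the log odds of $\hat r(c)$ and of $r_n(c)$ differ by at most $n^{-\gamma/3}$, for every cell $c$;*
3) *if $X_i\in U$ and $i$ is not fragile, then $c(\tilde W_i)$ equals $c_i^-$ when $X_i<\theta$, and $c_i^+$ when $X_i\ge\theta$.*

**Proof** Let $B$ be the set of $i$ for which $X_i$ is within $3/K$ of some change point. Then $E|B|=O(n^{1/3})$. The expected number of pairs in $B$ at cyclic distance at most $b$ is $O(nb/K^2)=o(1)$. Let $G_n$ be the event that (5) holds, that $|B|\le\sqrt n$, and that there is no such pair. We take $n$ large.

Assertion 1) follows from the proof of Theorem 2. Since $v+K^{-\alpha}=o(n^{-\gamma})$, (5) shows that each of

$$|\hat\delta-\delta|,\qquad|\hat e_i-e_i|\quad(i\notin B),\qquad|Y_i-\hat f_--e_i-\delta1\{X_i\ge\theta\}|\quad(X_i\in U)$$

is at most $n^{-\gamma}/2$. The function $\chi$ is 1-Lipschitz. So for non-fragile $i$, changing each coordinate of $W_i$ or $W_i+\delta\iota$ by at most $n^{-\gamma}$ does not change the cell. If $X_i\in U$, then $i$ is the only member of $B$ in its window. This proves 3).

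At most $(2b+1)\sqrt n$ windows meet $B$. Hence $|\hat P(c)-P_n(c)|$ and $|\hat Q(c)-Q_n(c)|$ are at most $n^{-\gamma/2}+(2b+1)n^{-1/2}$. The function $\log(x+\eta)$ has Lipschitz constant $D^2=n^{o(1)}$ on $[0,\infty)$, which gives 2). □

### 4.2 The limit process

Let $\nu$ be a law on $[0,1]$ with mean $1/2$, other than the point mass at $1/2$. Put

$$\nu^-(dr)=2(1-r)\nu(dr),\qquad\nu^+(dr)=2r\,\nu(dr),\qquad\rho(\nu)=2\int\sqrt{r(1-r)}\,d\nu<1.$$

Let $\Xi=\{(t_k,r_k)\}$ be a Poisson process with intensity $dt\,\nu^-(dr)$ for $t<0$ and $dt\,\nu^+(dr)$ for $t\ge0$. Define

$$Z(u)=\prod_{0\le t_k<u}\frac{1-r_k}{r_k}\quad(u\ge0),\qquad Z(u)=\prod_{u\le t_k<0}\frac{r_k}{1-r_k}\quad(u<0).$$

Such processes are the usual limits in threshold problems [8, 12]. Here factors equal to zero are allowed.

The square root of each factor has mean $\rho(\nu)$. For points with $k\le|t|\le k+1$, bound each factor by the larger of itself and 1. The product formula for Poisson processes then gives, on either half-line,

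$$E\sup_{k\le|u|\le k+1}Z(u)^{1/2}\le e^{1-(1-\rho(\nu))k},\qquad k=0,1,\dots.\tag{11}$$

Also $Z=1$ near zero. We may therefore define

$$\pi=Z\Big/\int Z,\qquad\zeta_\nu=\int u\,\pi(u)\,du,\qquad R(\nu)=E\zeta_\nu^2.$$

Write $\operatorname{Var}\pi$ for the variance of the density $\pi$. For two laws with mean $1/2$, write $\nu\succeq\nu'$ if $\int(r-t)_+d\nu\ge\int(r-t)_+d\nu'$ for all $t\in[0,1]$. This is the convex order. The next lemma is Pitman's invariance argument combined with Blackwell's comparison of experiments.

**Lemma 4** *1) $R(\nu)=E\operatorname{Var}\pi<\infty$, and $\int_{-\infty}^0\pi$ is uniform on $[0,1]$.*

*2) If $\nu\succeq\nu'$, and neither is a point mass, there is a coupling with $R(\nu')=R(\nu)+E(\zeta_\nu-\zeta_{\nu'})^2$.*

**Proof** Let $\Gamma$ be the distance from zero to the nearest negative point. It is exponential and independent of the positive points, and $\int Z\ge\Gamma$. Hence

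$$\int_k^{k+1}\pi\le\Gamma^{-1/2}\sup_{[k,k+1]}Z^{1/2},\qquad k\ge0.$$

The negative side is symmetric. By (11), $E\int u^2\pi<\infty$.

The function $\pi$ is the unique probability density such that

$$\pi(u)\prod_{u\le t_k<u'}(1-r_k)=\pi(u')\prod_{u\le t_k<u'}r_k\qquad\text{for all }u<u'.\tag{12}$$

Use (12) to define $\pi$ for any configuration, setting $\pi=0$ if there is no unique solution. This definition commutes with translations of the $t_k$.

Let $\mathbb P_u$ be the law of the translated process $\Xi+u$. For $u>0$, the laws $\mathbb P_0$ and $\mathbb P_u$ differ only in the marks on $[0,u)$. With respect to the measure that gives each of these marks the weight $2\nu$, their densities are $\prod r_k$ and $\prod(1-r_k)$. So (12) gives $\pi(u)\,d\mathbb P_0=\pi(0)\,d\mathbb P_u$. The same holds for $u<0$. For measurable $F\ge0$ we obtain $E[F(\Xi-u)\pi(u)]=E[F(\Xi)\pi(-u)]$. Integration over $u$ yields

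$$EF(\Xi)=E\int F(\Xi-u)\,\pi(u)\,du.\tag{13}$$

Taking $F=\zeta_\nu^2$ gives $R(\nu)=E\operatorname{Var}\pi$. For $F=1\{\int_{-\infty}^0\pi\le x\}$ with $0<x<1$, the inner integral in (13) equals $x$. This proves 1).

By Strassen's theorem [19], $\nu\succeq\nu'$ implies that there are $r\sim\nu$ and $r'\sim\nu'$ with $E(r\mid r')=r'$. The conditional law of $r'$ given $r$ then maps $\nu^\pm$ to $\nu'^\pm$. Use it to attach a second mark $r_k'$ to each point of $\Xi$. The points $(t_k,r_k')$ form the process belonging to $\nu'$. The same kernel is used on both half-lines, so the proof of (13) applies to the doubly marked process. With $F=\zeta_{\nu'}^2$ it gives

$$R(\nu')=E\int(\zeta_{\nu'}-u)^2\pi(u)\,du=E\operatorname{Var}\pi+E(\zeta_{\nu'}-\zeta_\nu)^2.\qquad\square$$

Let $\nu_n$ be the law of $r_n(c)$ when the cell $c$ has probability

$$\frac{P_n(c)+Q_n(c)+2\eta}{2+2D\eta}.$$

This law has mean $1/2$. Let $\pi_n(u)=\lambda_n^{-1}\hat\pi(\theta+u/\lambda_n)$ be the rescaled version of (9).

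**Lemma 5** *For each $n$ let $(\varepsilon,V)$ be a non-random $M$-regular pair. Suppose that $\nu_n\to\nu$ weakly along a subsequence. Then $\nu$ is not a point mass, and along that subsequence $\pi_n$ converges in law to $\pi$ in $L^1((1+|u|)du)$.*

**Proof** The central coordinate of $c(w)$, divided by $b$, lies in $[-1,1]$ and is within $1/b$ of $\chi(w_0)$. Therefore

$$(2+2D\eta)\int|2r-1|\,d\nu_n=\sum_c|Q_n(c)-P_n(c)|\ge|d(\delta)|-2/b.$$

By (3), $\nu$ is not the point mass at $1/2$. Since $D\eta\to0$, the laws of $r_n$ under $P_n$ and $Q_n$ converge to $\nu^-$ and $\nu^+$.

Put $u_i=\lambda_n(X_i-\theta)$ and, on $G_n$, $Z_n(u)=\pi_n(u)/\pi_n(0)$. We treat bounded intervals first and then the tails.

Give $u_i$ the mark $r_n(c_i^-)$ if $u_i<0$, and $r_n(c_i^+)$ otherwise. These marked points are independent. Each falls in $[-H,H]\times[0,1]$ with probability $O(1/n)$, and on this set the sum of their laws converges weakly to the intensity of $\Xi$. By the Poisson limit theorem for null arrays [20, Chapter 16], they converge in law to $\Xi$ there.

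The probability that a fragile index has $|u_i|\le H$ is $O(n^{-\gamma/2})$. By Lemma 3, the points $(u_i,\hat r_i)$ thus have the same limit. Almost surely $\Xi$ has no point at $0$ or $\pm H$, and no denominator in $Z$ vanishes. The continuous mapping theorem gives $Z_n\to Z$ in law in $L^1[-H,H]$.

For the right tail define the non-random weights

$$a_i=e^{n^{-\gamma/3}}\left(\frac{1-r_n(c_i^+)}{r_n(c_i^+)}\right)^{1/2}\ \text{ if $i$ is not fragile},\qquad a_i=2D\ \text{ otherwise}.$$

On $G_n$ we have $\{(1-\hat r_i)/\hat r_i\}^{1/2}\le a_i$ whenever $X_i\in U$ and $u_i\ge0$. Moreover,

$$\frac1n\sum_ia_i\le e^{n^{-\gamma/3}}\sum_c\sqrt{(P_n(c)+\eta)(Q_n(c)+\eta)}+2Dn^{-\gamma/2}\longrightarrow\rho(\nu).$$

So this average is at most $1-\tau$ for some $\tau>0$ and all large $n$.

On $G_n$, $Z_n$ vanishes beyond $3\lambda_n/K$. For integers $0\le k\le3\lambda_n/K$ and large $n$, continuity of $p$ gives $n\Pr\{0\le u_i<k\}\ge k/2$ and $n\Pr\{k\le u_i<k+1\}\le2$. By independence and $1+x\le e^x$,

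$$E\Big[1_{G_n}\sup_{[k,k+1]}Z_n^{1/2}\Big]\le E\Big[\prod_{0\le u_i<k}a_i\prod_{k\le u_i<k+1}\max(1,a_i)\Big]\le e^{2-\tau k/2}.$$

The left tail is handled in the same way, with $c_i^-$ and the reciprocal odds. Subadditivity of the square root now gives, for integer $H$,

$$E\Big[1_{G_n}\Big(\int_{|u|>H}(1+|u|)Z_n\,du\Big)^{1/2}\Big]\le2\sum_{k\ge H}(k+2)^{1/2}e^{2-\tau k/2}.$$

The right side tends to zero as $H\to\infty$, and (11) gives a similar bound for $Z$. Hence $Z_n\to Z$ in law in $L^1((1+|u|)du)$. Normalization is continuous at $Z$, because $\int Z>0$. □

### 4.3 Rate of convergence and confidence intervals

**Theorem 3** *Assume (A)–(C) and (6). For each $l\le q$,*

$$\hat\theta_l-\theta_l=O_P(1/n),\qquad\operatorname{length}(\hat C_l)=O_P(1/n),\qquad\Pr\{\theta_l\in\hat C_l\}\longrightarrow1-\beta.$$

*For each $M$, all three assertions hold uniformly over non-random $\varepsilon\in\mathcal E_n(M)$.*

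**Proof** Take any sequence of non-random $M$-regular pairs. The laws on $[0,1]$ form a compact set, so every subsequence has a further subsequence to which Lemma 5 applies. Along it $\int|u|\pi_n$ is tight. By Lemma 4, $\int_{-\infty}^0\pi_n$ converges in law to the uniform distribution, whatever the limit $\nu$ is. Both conclusions therefore hold along the whole sequence. Since the sequence was arbitrary, they hold uniformly over $M$-regular pairs.

We have $\lambda_n|\hat\theta_l-\theta|\le\int|u|\pi_n$. By Markov's inequality, the two rescaled quantiles are at most $(2/\beta)\int|u|\pi_n$ in absolute value. Finally, $\theta\in\hat C_l$ exactly when $\beta/2\le\int_{-\infty}^0\pi_n\le1-\beta/2$.

This proves the assertions given a regular pair. Integrate over $V$ using (10), and then over $\varepsilon$ using (C). □

### 4.4 The exact minimax constant

Let $P$ be a shift-invariant law on $\mathbb R^{\mathbb Z}$. Let $Q$ be its image when $\delta$ is added to the coordinate $z_0$ alone. Put

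$$r=\frac{dQ}{d(P+Q)},\qquad\nu_P=\text{the law of $r$ under }\frac{P+Q}2,\qquad R(P,\delta)=R(\nu_P).$$

No law on $\mathbb R$ is invariant under translation by $\delta$. Hence $P\ne Q$, and $\nu_P$ is not a point mass. The laws of $r$ under $P$ and $Q$ are $\nu_P^-$ and $\nu_P^+$. Since $(1-t)Q-tP=(r-t)(P+Q)$,

$$2\int(r-t)_+\,d\nu_P=\sup_{0\le g\le1}\Big\{(1-t)\int g\,dQ-t\int g\,dP\Big\}.\tag{14}$$

Now fix $f$. Let $E_h$ denote expectation when its $l$-th jump is moved from $\theta$ to $\theta+h/\lambda_n$. For a sequence of estimators $\tilde\theta$ define the local risk

$$\overline{\mathcal R}(\tilde\theta)=\lim_{A\to\infty}\lim_{H\to\infty}\limsup_{n\to\infty}\ \sup_{|h|\le H}E_h\min\big\{A,(\lambda_n(\tilde\theta-\theta)-h)^2\big\}.$$

Define $\underline{\mathcal R}(\tilde\theta)$ in the same way with $\liminf$.

Two kinds of errors will turn out to be least favourable:

- **(a)** $P$ is ergodic, and $\varepsilon$ consists of $n$ consecutive terms of a process with law $P$.
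- **(b)** $P$ is arbitrary, and $\varepsilon$ consists of independent blocks of length $\lceil\sqrt n\rceil$, the last possibly shorter. Each block is distributed as consecutive coordinates under $P$.

Both satisfy (D). In case (a) this is the ergodic theorem. In case (b) the average in (2) has bias and variance $O(n^{-1/2})$.

**Theorem 4** *Assume (A), (B) and (6), and let $P$ be any shift-invariant law.*

1) *For all errors satisfying (D) with limit $P$, $\overline{\mathcal R}(\hat\theta_l)\le R(P,\delta_l)$.*
2) *In cases (a) and (b), every sequence of estimators satisfies $\underline{\mathcal R}(\tilde\theta)\ge R(P,\delta_l)$. This includes randomized estimators that know the whole model except $h$.*
3) *In cases (a) and (b), $np(\theta_l)(\hat\theta_l-\theta_l)$ converges in law to $\zeta_{\nu_P}$.*

*Thus $R(P,\delta_l)$ is the exact local minimax risk over the errors satisfying (D) with limit $P$, and $\hat\theta_l$ attains it for all $P$ at once.*

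**Proof of 1)** First take non-random $M$-regular pairs for which (2) holds, and suppose that $\nu_n\to\nu$. We claim that $\nu\succeq\nu_P$.

By (2) and monotonicity, $\mu$ converges to the root $\mu_P$ of $\int\chi(z_0-\mu_P)\,dP=0$. Let $g:\mathbb R^{2k+1}\to[0,1]$ be continuous with compact support. As a function of $\chi(w_{-k}),\dots,\chi(w_k)$, the expression $g(w_{-k}+\mu_P,\dots,w_k+\mu_P)$ is uniformly continuous. Each $\chi(w_t)$ varies by at most $1/b$ on a cell. So there are functions $g_n$ on the cells, with values in $[0,1]$, such that

$$\sup_w|g_n(c(w))-g(w_{-k}+\mu,\dots,w_k+\mu)|\to0.$$

By (2), $\sum_c g_nP_n\to\int g\,dP$ and $\sum_c g_nQ_n\to\int g\,dQ$. The definition of $\nu_n$ gives

$$(2+2D\eta)\int(r-t)_+\,d\nu_n\ge(1-t)\sum_cg_n(Q_n+\eta)-t\sum_cg_n(P_n+\eta).$$

Let $n\to\infty$ and take the supremum over $k$ and $g$. Such functions approximate every measurable $g$ with $0\le g\le1$ in $L^1(P+Q)$, so (14) proves the claim.

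Now let the errors be random, and choose $M$ with $P(|z_0|<M)>3/4$. By (D) and (10), the pair $(\varepsilon,V)$ is $M$-regular with probability tending to one. Every subsequence has a further subsequence along which the random law $\nu_n$ converges in distribution.

Apply Skorokhod's representation jointly to $\nu_n$, the empirical block laws and the indicator of regularity. Then draw $(\varepsilon,V)$ from its conditional law given these. We may thus suppose that, almost surely, (2) holds, the pairs are eventually regular, and $\nu_n$ tends to a random limit $\nu$. By the claim and Lemma 4, $R(\nu)\le R(\nu_P)$ almost surely.

The law $\nu_n$ does not depend on $h$, and Lemma 5 allows a moving location. Condition on $(\varepsilon,V)$ and use bounded convergence. For every bounded sequence $h_n$, the variable $\lambda_n(\hat\theta_l-\theta)-h_n$ then converges in law under $E_{h_n}$ to the mixture $\zeta_\nu$. Choosing $h_n$ to nearly attain the supremum, we obtain along the subsequence

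$$\sup_{|h|\le H}E_h\min\{A,(\lambda_n(\hat\theta_l-\theta)-h)^2\}\longrightarrow E\min(A,\zeta_\nu^2)\le ER(\nu)\le R(\nu_P).\tag{15}$$

This proves 1).

**Proof of 2)** We show that the likelihood approximately factorizes over the observations near $\theta$, and then bound the Bayes risk. Fix $A$ and $H$. Put

$$\ell(x)=\min(A,x^2),\qquad u_i=\lambda_n(X_i-\theta),\qquad S=\{i:|u_i|\le H\}.$$

Given the design, subtract the known part of $f$ from the responses. For $|h|\le H$, what remains is

$$y=\varepsilon+\delta1_{S(h)},\qquad S(h)=\{i\in S:u_i\ge h\}.$$

For $B\subset\{1,\dots,n\}$ let $\mathbf P_B$ be the law of $\varepsilon+\delta1_B$. Write $\|\cdot\|$ for the total variation norm of a signed measure.

Given $\xi>0$, choose $k$ and a continuous $g:\mathbb R^{2k+1}\to(0,1)$ with $\int|g-r|\,d(P+Q)\le\xi$. Since $gP-(1-g)Q=(g-r)(P+Q)$, this signed measure has norm at most $\xi$.

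Put $g_i(y)=g(y_{i-k},\dots,y_{i+k})$. Call $i$ *interior* if the integers $i-k,\dots,i+k$ lie in one block. In case (a), the only block is $\{1,\dots,n\}$. For interior $i$,

$$\|g_i\mathbf P_\emptyset-(1-g_i)\mathbf P_{\{i\}}\|\le\xi.\tag{16}$$

Indeed, this measure arises from $gP-(1-g)Q$ by shifting, projecting onto the block, and taking the product with the law of the other blocks. None of these steps increases the norm.

Each index belongs to $S$ independently with probability $O(1/n)$, and only $O(\sqrt n)$ indices are not interior. So with probability tending to one, $S$ consists of interior indices at mutual distances greater than $k$. Consider such a design.

For $i\in S$ and $B\subset S\setminus\{i\}$, translation by $\delta1_B$ leaves $g_i$ unchanged. By (16), both

$$\mathbf P_{B\cup\{i\}}-g_i(\mathbf P_B+\mathbf P_{B\cup\{i\}})\quad\text{and}\quad\mathbf P_B-(1-g_i)(\mathbf P_B+\mathbf P_{B\cup\{i\}})$$

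have norm at most $\xi$. Starting from $\mathbf P_{S(h)}$, apply this at the indices of $S$ one after another. The $t$-th step replaces $2^{t-1}$ measures, each multiplied by a function with values in $[0,1]$. Hence

$$\Big\|\mathbf P_{S(h)}-\Lambda(h)\sum_{B\subset S}\mathbf P_B\Big\|\le2^{|S|}\xi,\qquad\Lambda(h)=\prod_{i\in S,\,u_i<h}(1-g_i)\prod_{i\in S,\,u_i\ge h}g_i.\tag{17}$$

For an interval $I$ define

$$\Phi_I(\Lambda)=\inf_a\frac{\int_I\ell(a-u)\Lambda(u)\,du}{\int_I\Lambda(u)\,du}\in[0,A].$$

This functional is continuous on the non-negative, non-zero elements of $L^1(I)$. With $\tilde h=\lambda_n(\tilde\theta-\theta)$ we have, pointwise in the data and in any randomization,

$$\int_{-H}^H\ell(\tilde h-h)\Lambda(h)\,dh\ge\int_{-H}^H\Phi_{[-H,H]}(\Lambda)\,\Lambda(h)\,dh.$$

Integrate against $\sum_{B\subset S}\mathbf P_B$, use (17) on both sides, and average over the design. Since $E2^{|S|}\to e^{2H}$,

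$$\sup_{|h|\le H}E_h\ell(\tilde h-h)\ge\frac1{2H}\int_{-H}^HE_h\Phi_{[-H,H]}(\Lambda)\,dh-2A\xi e^{2H}-o(1).\tag{18}$$

Fix $h\in(-H,H)$. For the designs considered and $i\in S$, $g_i(y)$ is $g$ evaluated at the error window around $i$, with $\delta$ added at the centre if $u_i\ge h$. Use (D), and apply the Poisson limit theorem conditionally on $\varepsilon$. The points $(u_i,g_i(y))$, $i\in S$, converge in law to a unit-rate Poisson process on $[-H,H]$ with independent marks $g(z)$. Here $z\sim P$ to the left of $h$, and $z\sim Q$ to the right.

As $\xi\to0$, each mark $g(z)$ tends to $r(z)$ in probability. With the marks $r(z)$, the function $\Lambda$ is a positive multiple of $Z(\cdot-h)$, where $Z$ belongs to $\nu_P$. Let $n\to\infty$ and then $\xi\to0$ in (18). Bounded convergence gives

$$\liminf_n\sup_{|h|\le H}E_h\ell(\tilde h-h)\ge\frac12\int_{-1}^1E\,\Phi_{[-H(1+x),\,H(1-x)]}(Z)\,dx.$$

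Since $Z$ is integrable, the right side tends to $E\Phi_{\mathbb R}(Z)$ as $H\to\infty$.

Finally, $\Phi_{\mathbb R}(Z)$ increases to $\operatorname{Var}\pi$ as $A\to\infty$. Indeed, it never exceeds $\operatorname{Var}\pi$, so near-minimizers $a$ stay bounded, and Fatou's lemma applies along a convergent subsequence of them. Monotone convergence and Lemma 4 now give 2).

**Proof of 3)** Consider a subsequence as in (15). Applying 2) to $\hat\theta_l$ gives $ER(\nu)\ge R(\nu_P)$. As $R(\nu)\le R(\nu_P)$ almost surely, equality holds almost surely. By part 2) of Lemma 4, $\zeta_\nu$ then has the law of $\zeta_{\nu_P}$ for almost every $\nu$. Every subsequence thus has a further subsequence with this limit law. □

## 5. Examples

We first compare dependent errors with the two extreme cases.

**Corollary 1** *Let $P^\circ$ be the i.i.d. law with the same marginal as $P$. Then*

$$\tfrac12\le R(P,\delta)\le R(P^\circ,\delta).$$

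*Moreover, under (A) and (B), $\underline{\mathcal R}(\tilde\theta)\ge1/2$ for all errors and all estimators. In particular, the rate in Theorem 3 cannot be improved in the local minimax sense.*

**Proof** For $P^\circ$ the function $r$ depends on $z_0$ only. Restricting (14) to functions of $z_0$ gives $\nu_P\succeq\nu_{P^\circ}$.

The law with mass $1/2$ at each of 0 and 1 dominates every $\nu_P$. For this law, $\pi$ is uniform on the gap of the Poisson process around zero. Then $\zeta$ is half the difference of two independent standard exponential variables, and $R=1/2$. Lemma 4 gives both inequalities.

Zero errors fall under case (a), with constant $1/2$. Any other errors can be simulated and added to noise-free data, so part 2) of Theorem 4 gives the last assertion. □

For a given marginal law, independent errors are therefore the hardest.

### 5.1 Stationary Gaussian errors

Let the errors be stationary Gaussian, with spectral density $s$ relative to normalized arc length on the circle. They are ergodic, and long memory is allowed. By Kolmogorov's interpolation formula [21], the conditional law of one error given all the others is normal with variance

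$$\sigma_*^2=\Big(\int s^{-1}\Big)^{-1},$$

read as zero if the integral diverges. Hence $\nu_P$ is the same as for i.i.d. $N(0,\sigma_*^2)$ errors.

For an AR(1) process with variance 1 and coefficient $\phi$, $\sigma_*^2=(1-\phi^2)/(1+\phi^2)$. At $\phi=0.9$, the jump is located as accurately as under independent errors of variance about $0.105$.

For $\varepsilon_i=\sigma(\xi_i-\xi_{i-1})$ with i.i.d. standard normal $\xi_i$, we get $\sigma_*=0$. The risk of $\hat\theta_l$ is then the noise-free value $1/2$, however large $\sigma$ is.

By contrast, the constant for i.i.d. normal errors tends to infinity with their variance. To see this, note that $Z\to1$ locally uniformly in probability, so $\int u^2\pi\to\infty$ in probability. Also $E\int u^2\pi=2R$ by Lemma 4. The gain over the efficiency bound for independent errors is thus unbounded.

### 5.2 Non-stationary errors

Let $\varepsilon_i=m(i/n)+\sigma(i/n)\xi_i$, where $m$ and $\sigma>0$ are unknown continuous functions on $[0,1]$ and the $\xi_i$ are as above. Then (D) holds, with $P$ the mixture over $t\in[0,1]$ of the i.i.d. $N(m(t),\sigma^2(t))$ laws.

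Under this $P$, the coordinates other than $z_0$ determine the mean and the variance. So $\nu_P$ is the average over $t$ of the laws $\nu$ belonging to i.i.d. $N(0,\sigma^2(t))$ errors. The upper bound of Theorem 4 therefore does not depend on the drift $m$.

## 6. Conclusions

Under an i.i.d. design independent of the errors, jumps of fixed size in a Hölder curve can be counted, located at rate $1/n$ and covered by asymptotically exact intervals. The only further requirement on the errors is that their upper quartile, in absolute value, be bounded in probability. When the block frequencies converge, the same estimator attains the exact local minimax constant over the errors with that limit. It is efficient for every stationary ergodic error process.

The results on estimation are asymptotic. The number of cells is large at practical sample sizes, and we have not studied finite-sample performance numerically. Some restriction on the relation between errors and design is unavoidable, since otherwise the errors could imitate a jump. We have not treated errors whose scale depends on the design point, dependent designs, or efficiency for jumps that shrink with $n$.
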